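\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\bias}{\operatorname{bias}}

\begin{document}
\title[Optimality of the relaxed DPPA]{On the optimality of the relaxed distributed proximal point algorithm among memoryless local rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the distributed proximal point algorithm (DPPA), each agent averages the iterates of its neighbors and applies the proximal map of its own cost. The iterates converge linearly, but to a biased limit. We ask whether any other local map does better. The local costs are $\alpha$-strongly convex and $L$-smooth on $\R^d$, $d\ge2$, with $L=\infty$ allowed. The competing maps may depend on the local cost in an arbitrary way, provided that they are memoryless and independent of the choice of Euclidean coordinates.

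We prove that such a method converges at rate $r$ on all doubly stochastic networks if and only if its local maps are $r$-contractions. For every $r<1$ with $r\le (L-\alpha)/(L+\alpha)$, we find in closed form the least worst-case bias of the network average over networks with a given spectral gap. An over-relaxed DPPA attains it. For slower rates we find the least bias within a factor of two, with its exact leading constant as $r\to1$. For $L=\infty$ and $r\to1$ we also determine it on each individual network, with the exact constant if the weights are symmetric and within a factor of eleven otherwise.
\end{abstract}

\maketitle

\section{Introduction}

Let $n\ge 2$ agents cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is private to agent $i$. Many basic methods for \eqref{goal} alternate an averaging step with a local step:
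\begin{equation}\label{scheme}
\hat x_i(t)=\sum_{j=1}^n w_{ij}x_j(t),\qquad x_i(t+1)=\Phi_{f_i}\big(\hat x_i(t)\big).
\end{equation}
The distributed proximal point algorithm (DPPA) of \cite{MFGP} takes
\[
\Phi_f(u)=\prox_{\eta f}(u)=\operatorname*{argmin}_{z}\Big(f(z)+\frac1{2\eta}|z-u|^2\Big).
\]
The gradient rule $\Phi_f(u)=u-\eta\nabla f(u)$ gives the diffusion form \cite{CS} of distributed gradient descent (DGD). The original DGD \cite{NO,YLY} evaluates the gradient at $x_i(t)$ and has the same fixed points as the DPPA. One may also use several gradient steps, clipping, a line search or Newton steps.

With a constant stepsize, these methods generally do not converge to the solution of \eqref{goal}. Choi \cite{Choi} compared the DPPA with DGD. He showed that for convex costs the DPPA is stable at every stepsize for which a penalized problem has a minimizer. He also proved, for smooth costs with a strongly convex sum, that bounded iterates approach an $O(\eta)$-neighborhood of the solution exponentially fast. This comparison raises a more basic question. Among \emph{all} local maps that one could put in \eqref{scheme}, which gives the smallest error at a given speed? We answer it under the following assumptions.

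\begin{ass}\label{ass-net}
The matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, and the spectral norm $\rho_W$ of $W-\frac1n\mathbf 1\mathbf 1^T$ is less than one. We call such a matrix a \emph{network}. It need not be symmetric.
\end{ass}

\begin{ass}\label{ass-cost}
The numbers $d\ge2$ and $0<\alpha<L\le\infty$ are fixed. Each $f_i$ belongs to the class $\mathcal F$ of $\alpha$-strongly convex functions on $\R^d$ with an $L$-Lipschitz gradient. For $L=\infty$, the class consists of all closed proper $\alpha$-strongly convex functions, and $1/L=0$.
\end{ass}

\begin{ass}\label{ass-rule}
A \emph{rule} $\Phi$ assigns a map $\Phi_f:\R^d\to\R^d$ to every $f\in\mathcal F$, and it does not depend on the coordinates:
\[
\Phi_{f\circ S^{-1}}=S\circ\Phi_f\circ S^{-1}\quad\text{for every isometry $S$ of $\R^d$.}
\]
\end{ass}

A rule need not be linear, continuous or computable, and it may use all the information in $f$. Note that Assumption \ref{ass-cost} asks for strong convexity of every local cost, while \cite{Choi} asks for it only of the sum.

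We write $|\cdot|$ for the Euclidean norm. For a tuple $\x=(x_1,\dots,x_n)$ of vectors or numbers, we set $\bar x=\frac1n\sum_i x_i$ and $\|\x\|^2=\frac1n\sum_i|x_i|^2$, with the corresponding inner product. Let $\kappa=L/\alpha$ and $r_c=(\kappa-1)/(\kappa+1)$, with $r_c=1$ if $L=\infty$.

A rule has \emph{rate} $r\in(0,1)$ if, for every network and all costs in $\mathcal F$, there are $\x_\infty$ and $C<\infty$ such that every trajectory of \eqref{scheme} satisfies
\begin{equation}\label{rate}
\|\x(t)-\x_\infty\|\le Cr^t\|\x(0)-\x_\infty\|\qquad(t\ge0).
\end{equation}
The constant $C$ may depend on the network and the costs. The DPPA has rate $1/(1+\eta\alpha)$ because the proximal map is a contraction. Our first result shows that this is the only possible mechanism.

\begin{thm}\label{thm-stab}
For a rule $\Phi$ and $r\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item The rule has rate $r$.
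\item Property \eqref{rate} holds for all costs in $\mathcal F$ on all symmetric networks with four agents.
\item For every $f\in\mathcal F$, the map $\Phi_f$ is $r$-Lipschitz.
\end{enumerate}
\end{thm}

To measure accuracy, we consider problems whose solution $x_*$ admits subgradients $g_i\in\partial f_i(x_*)$ with $\sum_i g_i=0$. This always holds if $L<\infty$. Let $D$ be the least value of $\|\g\|$ among such tuples. For a rule of rate $r$, let $\bias(\Phi,W)$ be the least $\beta$ such that
\[
|\bar x_\infty-x_*|\le\beta D\quad\text{for all such problems on }W,
\]
or $\infty$ if there is none. The quantities of interest are
\[
B(r,\rho)=\inf_{\Phi}\ \sup_{\rho_W\le\rho}\bias(\Phi,W),\qquad B_W(r)=\inf_\Phi\ \bias(\Phi,W).
\]
Here $0\le\rho<1$, both infima run over all rules of rate $r$, and the supremum runs over networks of all sizes.

The optimal rules belong to one family. For $\eta>0$ and $\sigma>-1/L$, set
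\begin{equation}\label{family}
\Phi_f^{\sigma,\eta}(u)=u-\eta q,\qquad\text{where }\ p+\sigma q=u,\quad q\in\partial f(p).
\end{equation}
The pair $(p,q)$ is unique. If $\sigma>0$, then $p=\prox_{\sigma f}(u)$, and \eqref{scheme} becomes the \emph{relaxed DPPA}
\[
x_i(t+1)=\Big(1-\frac\eta\sigma\Big)\hat x_i(t)+\frac\eta\sigma\prox_{\sigma f_i}\big(\hat x_i(t)\big).
\]
If $\sigma\le0$, then $p$ is the fixed point of the contraction $u-\sigma\nabla f$. The DPPA is the case $\sigma=\eta$, and the gradient rule is the case $\sigma=0$. For $-1<b<a<1$, define
\begin{equation}\label{chi}
\chi(a,b)=\frac{(1-b)(1-\rho a)}{(1-a)(1-\rho b)},\qquad
\beta(a,b)=\frac1{2\alpha\sqrt{\chi(a,b)}}-\frac{\sqrt{\chi(a,b)}}{2L}.
\end{equation}

The gradient rule cannot have a rate below $r_c$. The main result solves the problem for all the rates that are out of its reach.

\begin{thm}\label{thm-main}
Let $0\le\rho<1$ and $0<r<1$, with $r\le r_c$. Then
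\[
B(r,\rho)=\beta(r,-r)=\frac1{2\alpha}\sqrt{\frac{(1-r)(1+r\rho)}{(1+r)(1-r\rho)}}-\frac1{2L}\sqrt{\frac{(1+r)(1-r\rho)}{(1-r)(1+r\rho)}}.
\]
The infimum is attained by $\Phi^{\sigma,\eta}$ with
\begin{equation}\label{opt}
\sigma=\frac1{2r}\Big(\frac{1-r}\alpha-\frac{1+r}L\Big),\qquad
\eta=\frac{1-r^2}{2r}\Big(\frac1\alpha-\frac1L\Big).
\end{equation}
\end{thm}

For $r<r_c$ we have $\eta>\sigma>0$, so this rule is an over-relaxed proximal step. At $r=r_c$ it becomes the gradient rule with stepsize $2/(\alpha+L)$. For $L=\infty$ the relaxation factor is $1+r$, and the DPPA without relaxation is within a factor $\sqrt2$ of the optimum; see Table \ref{tab}.

The next result treats small stepsizes. It shows that for $\rho>0$ no rule improves the order of the $O(\eta)$ bias, where $\eta\approx(1-r)/\alpha$.

\begin{thm}\label{thm-small}
Let $L<\infty$, $0\le\rho<1$ and $r_c<r<1$. The gradient rule with stepsize $(1-r)/\alpha$ has rate $r$, and its worst-case bias over $\rho_W\le\rho$ is $\beta_G=\beta(r,1-\kappa(1-r))$. Moreover,
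\[
\frac{\beta_G}{1+r\rho}\le B(r,\rho)\le\beta_G
\qquad\text{and}\qquad
\lim_{r\to1}\frac{B(r,\rho)}{1-r}=\frac{\kappa-1}{2\alpha\sqrt\kappa}\cdot\frac{\rho}{1-\rho^2}.
\]
\end{thm}

For $\rho>0$, the limit is attained by rules \eqref{family} with a negative proximal parameter $\sigma$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}
\hline
Rule & Rates & Bias for $L=\infty$ & Bias for $L<\infty$, $r\to1$\\ \hline
Gradient & $r\ge r_c$ & not defined & $\sim C_0\frac{\rho}{1-\rho}(1-r)$\\ \hline
DPPA & all $r$ & $\frac1{2\alpha}\sqrt{\frac{1-r}{1-r\rho}}$ & $\sim C_0\frac{1}{1-\rho}(1-r)$\\ \hline
Optimum & all $r$ & $\frac1{2\alpha}\sqrt{\frac{(1-r)(1+r\rho)}{(1+r)(1-r\rho)}}$ & $\sim C_0\frac{\rho}{1-\rho^2}(1-r)$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Worst-case bias at rate $r$ over networks with $\rho_W\le\rho$, for $0<\rho<1$. Here $C_0=(\kappa-1)/(2\alpha\sqrt\kappa)$.}\label{tab}
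\end{table}

We now fix the network. On tuples of mean zero, $I-W$ is invertible, and there we define
\[
K=(I-W)^{-1}-\tfrac12I=\tfrac12(I+W)(I-W)^{-1},\qquad\Gamma_W=\|K\|.
\]

\begin{thm}\label{thm-each}
Let $L=\infty$. For every network $W$,
\[
\frac1{11}\le\liminf_{r\to1}\frac{\alpha B_W(r)}{\sqrt{(1-r)\Gamma_W}}
\le\limsup_{r\to1}\frac{\alpha B_W(r)}{\sqrt{(1-r)\Gamma_W}}\le1.
\]
If $W$ is symmetric, then the limit exists and equals $1/2$. Both upper bounds are achieved by relaxed versions of the DPPA.
\end{thm}

Thus the relevant constant of a network is $\Gamma_W$, which can be far smaller than $1/(1-\rho_W)$. On the directed ring with $w_{ii}=w_{i,i-1}=1/2$, the first has order $n$ and the second has order $n^2$.

Finally, we drop Assumption \ref{ass-rule} and allow dependence on time and on the past. Let $c_i$ be the minimizer of $f_i$. For $0<r\le1$, consider any sequence with
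\begin{equation}\label{fejer}
|x_i(t+1)-c_i|\le r\,|\hat x_i(t)-c_i|\qquad\text{for all $i$ and $t$}.
\end{equation}
For $r=1$, this says only that a local step never moves an agent away from its own minimizer. The DPPA has this property for every sequence of stepsizes.

\begin{thm}\label{thm-time}
Let $0\le\rho<1$.
\begin{enumerate}
\item Let $r$ be as in Theorem \ref{thm-main}. There is a problem with two agents, $\rho_W=\rho$ and $D>0$, on which every sequence satisfying \eqref{fejer} has
\[
\limsup_{t\to\infty}|\bar x(t)-x_*|\ge\beta(r,-r)D.
\]
\item Let $L=\infty$, $\delta=1-\rho^2$ and $x_i(0)=c_i$. On every network with $\rho_W\le\rho$, the DPPA with stepsizes $\eta_t=\delta/(\alpha(1+\delta t))$ satisfies
\[
\|\x(T)-x_*\|\le\frac{D}{\alpha\sqrt{1+\delta T}}\qquad(T\ge0).
\]
Conversely, for each $T$ there is a problem with two agents, $\rho_W=\rho$ and $D>0$, on which every sequence with this initial state that satisfies \eqref{fejer} with $r=1$ has
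\[
|\bar x(T)-x_*|\ge\frac{D}{4\alpha\sqrt{1+\delta T}}.
\]
\end{enumerate}
\end{thm}

Let us compare these results with earlier work. Upper bounds on the bias of DGD appear in \cite{YLY,CS}, and an expansion of that bias in \cite{VMD}. Sundararajan, Van Scoy and Lessard \cite{SVL} proved that a linear time-invariant method with one state vector and one gradient evaluation per iteration cannot be exact.

The closest results concern federated learning, which is the case $\rho=0$. Pathak and Wainwright \cite{PW} described the biased fixed points of local gradient and proximal updates. Charles and Kone\v cn\'y \cite{CK} studied the trade-off between speed and bias for families of local updates on quadratic costs. Wang \cite{Wang} obtained sharp bias bounds for quadratic costs. For the proximal update, Theorem 7 of \cite{Wang} gives the sharp bias for all smooth strongly convex costs, together with the contraction factor after relaxation. The upper bound in Theorem \ref{thm-main} for $\rho=0$ and $L<\infty$ is therefore due to Wang. These works analyze prescribed families of updates. To our knowledge, the lower bounds over all rules are new even for $\rho=0$.

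Theorems \ref{thm-stab} and \ref{thm-main} are modeled on two results of Dahlquist for multistep methods: the equivalence of A-stability and G-stability \cite{D2}, and the optimality of the trapezoidal rule \cite{D1}. Our two-agent examples use the fact that the minimizer of a sum can lie far from the minimizers of its terms; see \cite{HR}. Up to an additive constant, $\Gamma_W$ is the relaxation time that Chatterjee \cite{Ch} introduced for nonreversible Markov chains.

The lower bounds do not apply to methods that carry dual, tracking or momentum variables and violate \eqref{fejer}. Some of those methods are exact, at rates that depend on the network \cite{SLWY,LSY}.

Section 2 constructs problems with prescribed fixed points and proves Theorem \ref{thm-stab}. Section 3 contains the upper estimates. Theorems \ref{thm-main} and \ref{thm-small} are proved in Section 4, Theorem \ref{thm-each} in Section 5, and Theorem \ref{thm-time} in Section 6.

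\section{Fixed points and stability}

The fixed point of an unknown rule cannot be computed from the costs. We therefore choose the inputs of the local maps first, and then translate the costs so that these inputs come from a fixed point.

\begin{lem}\label{lem-real}
Let $\Phi$ be a rule and $W$ a network. Take $h_i\in\mathcal F$ and $u_i\in\R^d$, and suppose that the vectors $G_i=u_i-\Phi_{h_i}(u_i)$ have mean zero. Define
\[
\x=-(I-W)^{-1}\mathbf G,\qquad c_i=x_i+G_i-u_i,\qquad f_i=h_i(\cdot-c_i).
\]
Then $\bar x=0$, $(W\x)_i=c_i+u_i$, and $\x$ is a fixed point of \eqref{scheme} for the costs $f_i$.
\end{lem}

\begin{proof}
The inverse is taken on tuples of mean zero, so $\bar x=0$. From $W\x=\x+\mathbf G$ we get $(W\x)_i=c_i+u_i$. Assumption \ref{ass-rule} then gives
\[
\Phi_{f_i}(c_i+u_i)=c_i+\Phi_{h_i}(u_i)=c_i+u_i-G_i=x_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stab}]
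Let $\mathcal T$ denote one iteration of \eqref{scheme}. Since $\|W\|\le1$, statement (3) makes $\mathcal T$ an $r$-contraction, which gives (1). Clearly (1) implies (2).

Assume (2). Take $f\in\mathcal F$, $u\in\R^d$, unit vectors $v,w\in\R^d$, and $s\in(0,1)$. Choose an orthogonal matrix $U$ with $U^2=I$ and $Uv=w$. The identity works if $v=w$, and a reflection works otherwise. Set
\[
(S_1,S_2,S_3,S_4)=(I,U,-I,-U),\qquad W=s\Pi+\frac{1-s}4\mathbf 1\mathbf 1^T,
\]
where $\Pi$ is the matrix of the permutation $(1\,2)(3\,4)$. This network is symmetric and has $\rho_W=s$.

Let $h_i=f\circ S_i^{-1}$ and $u_i=S_iu$. The vectors $G_i=S_i(u-\Phi_f(u))$ sum to zero, so Lemma \ref{lem-real} provides costs and a fixed point $\x$. By \eqref{rate}, every fixed point equals $\x_\infty$. The tuple $\mathbf z=(S_iw)_i$ satisfies $W\mathbf z=(sS_iv)_i$. Hence, for all $\epsilon\in\R$,
\begin{equation}\label{pert}
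\mathcal T(\x+\epsilon\mathbf z)_i=x_i+S_i\big[\Phi_f(u+\epsilon sv)-\Phi_f(u)\big].
\end{equation}

Suppose that $\epsilon:=|\Phi_f(u')-\Phi_f(u)|>|u'-u|$ for some $u'$. We can choose $v,w,s$ so that $u'-u=\epsilon sv$ and $\Phi_f(u')-\Phi_f(u)=\epsilon w$. Then \eqref{pert} shows that $\x+\epsilon\mathbf z$ is a second fixed point, which is impossible. Thus $\Phi_f$ is $1$-Lipschitz, and by Rademacher's theorem it is differentiable almost everywhere.

Now let $u$ be a point of differentiability with $\ell=\|\Phi_f'(u)\|>0$. Choose $v,w$ with $\Phi_f'(u)v=\ell w$, and let $s$ be arbitrary. Then $\mathcal T$ is differentiable at $\x$, and \eqref{pert} gives $\mathcal T'(\x)\mathbf z=s\ell\,\mathbf z$. The chain rule and \eqref{rate} give $\|\mathcal T'(\x)^t\|\le Cr^t$ for all $t$. Therefore $s\ell\le r$, and letting $s\to1$ yields $\ell\le r$. A Lipschitz map on $\R^d$ whose derivative has norm at most $r$ almost everywhere is $r$-Lipschitz.
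\end{proof}

All our lower bounds use translates of the costs
\[
\phi_\nu(z)=\frac\alpha2|z|^2+\frac{L-\alpha}2\langle\nu,z\rangle^2,\qquad|\nu|=1.
\]
For $L=\infty$, the second term means the indicator function of $\nu^\perp$. If $e$ is a unit vector orthogonal to $\nu$, then for all real $G',G''$,
\begin{equation}\label{subgrad}
G'e+G''\nu\in\partial\phi_\nu\Big(\frac{G'}\alpha e+\frac{G''}L\nu\Big).
\end{equation}
Every rule of rate $r$ obeys a relation of the same form.

\begin{lem}\label{lem-test}
Let $\Phi$ have rate $r$. Then $I-\Phi_{\phi_\nu}$ is a bijection with a Lipschitz inverse. If $u-\Phi_{\phi_\nu}(u)=G'e+G''\nu$, then
\[
u=PG'e+QG''\nu\qquad\text{for some }\ P,Q\in\Big[\frac1{1+r},\frac1{1-r}\Big].
\]
The numbers $P$ and $Q$ may depend on $u$.
\end{lem}

\begin{proof}
The first claim follows from Theorem \ref{thm-stab} and the contraction principle. Let $w$ be a unit vector that is equal to $\nu$ or orthogonal to it. The reflection in $w^\perp$ preserves $\phi_\nu$, so it commutes with $\Phi_{\phi_\nu}$. Applying the Lipschitz bound to $u$ and its reflection gives
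\[
|\langle w,\Phi_{\phi_\nu}(u)\rangle|\le r|\langle w,u\rangle|.
\]
Thus $\langle w,G'e+G''\nu\rangle=(1-a)\langle w,u\rangle$ for some $a\in[-r,r]$. Apply this to each member of an orthonormal basis that contains $e$ and $\nu$.
\end{proof}

\section{Estimates for the relaxed DPPA}

To the rule $\Phi^{\sigma,\eta}$ we attach the numbers
\begin{equation}\label{ab}
a=1-\frac\eta{\sigma+1/\alpha},\qquad b=1-\frac\eta{\sigma+1/L},
\end{equation}
so that $b<a<1$. For $f\in\mathcal F$, the differences $(\Delta p,\Delta q)$ between two points of the graph of $\partial f$ satisfy
\begin{equation}\label{sector0}
\langle\Delta p-\Delta q/\alpha,\ \Delta p-\Delta q/L\rangle\le0.
\end{equation}
This is \cite[Theorem 2.1.12]{N} if $L<\infty$, and strong monotonicity if $L=\infty$. By \eqref{family},
\[
\Delta\Phi-a\Delta u=(1-a)(\Delta p-\Delta q/\alpha),\qquad
\Delta\Phi-b\Delta u=(1-b)(\Delta p-\Delta q/L).
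\]
Consequently
\begin{equation}\label{sector}
\langle\Delta\Phi-a\Delta u,\ \Delta\Phi-b\Delta u\rangle\le0.
\end{equation}
Equivalently, $|\Delta\Phi-\frac{a+b}2\Delta u|\le\frac{a-b}2|\Delta u|$. So $\Phi_f^{\sigma,\eta}$ is Lipschitz with constant $\max(|a|,|b|)$. Estimates of this kind are standard for reflected proximal maps \cite{GB}.

\begin{prop}\label{prop-upper}
Suppose that $0\le\sigma\le\eta$ and $a+b\ge0$. Then $\Phi^{\sigma,\eta}$ has rate $a$, and $\bias(\Phi^{\sigma,\eta},W)\le\beta(a,b)$ whenever $\rho_W\le\rho$.
\end{prop}

\begin{proof}
We have $|b|\le a<1$, which gives the rate. Let $\x$ be the fixed point. Translate so that $x_*=0$, take $\g$ with $\|\g\|=D$, and set $\tau=\eta-\sigma\ge0$. The rule of agent $i$ maps $(W\x)_i$ to $x_i$, and it maps $\sigma g_i$ to $-\tau g_i$. The differences of these inputs and outputs are $\bar x+\xi_i$ and $\bar x+\zeta_i$, where
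\[
\xi=W\x-\bar x-\sigma\g,\qquad\zeta=\x-\bar x+\tau\g
\]
have mean zero. Put $X=\|\xi\|$ and $Y=\|\zeta\|$. Averaging \eqref{sector} over the agents and using $a+b\ge0$, we find
\begin{equation}\label{prod}
\begin{split}
(1-a)(1-b)|\bar x|^2&\le(a+b)\langle\xi,\zeta\rangle-Y^2-abX^2\\
&\le(aX-Y)(Y-bX).
\end{split}
\end{equation}
The last two factors have a nonnegative product and a nonnegative sum, so both are nonnegative.

The identity $\xi=W\zeta-(\sigma I+\tau W)\g$ gives $X-\rho Y\le(\sigma+\tau\rho)D$. Hence
\[
\begin{split}
(1-\rho b)(aX-Y)+(1-\rho a)(Y-bX)&=(a-b)(X-\rho Y)\\
&\le(a-b)(\sigma+\tau\rho)D.
\end{split}
\]
By \eqref{prod} and the inequality between the arithmetic and geometric means,
\begin{equation}\label{upper}
|\bar x|\le\frac{(a-b)(\sigma+\tau\rho)}{2\sqrt{(1-a)(1-b)(1-\rho a)(1-\rho b)}}\,D.
\end{equation}
Finally, \eqref{ab} says that $1/\alpha=(\tau+\sigma a)/(1-a)$ and $1/L=(\tau+\sigma b)/(1-b)$. Therefore
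\[
\frac1\alpha-\frac{\chi(a,b)}L=\frac{(a-b)(\sigma+\tau\rho)}{(1-a)(1-\rho b)}.
\]
Dividing by $2\sqrt{\chi(a,b)}$ shows that the coefficient in \eqref{upper} is $\beta(a,b)$.
\end{proof}

The next estimate keeps track of the whole matrix $W$.

\begin{prop}\label{prop-K}
Fix $s\in\R$, with $s>0$ if $L=\infty$. For $r$ close to one, set
\[
\eta=\frac{1-r}{\alpha\big(1-(1-r)(s+\frac12)\big)},\qquad\sigma=\Big(s+\frac12\Big)\eta.
\]
Then $\Phi^{\sigma,\eta}$ has rate $r$. For each network and problem, there is a tuple $\q$ of mean zero such that
\begin{equation}\label{Kest}
|\bar x_\infty-x_*|^2\le\langle\w/\alpha-\y,\ \y-\w/L\rangle,
\end{equation}
where $\w=\q-\g$ and $\y=-\eta(K+sI)\q$.
\end{prop}

\begin{proof}
These parameters give $a=r$. If $L<\infty$, then $\sigma\to0$ and $b\to1$ as $r\to1$, with $b<a$. If $L=\infty$, then $b=(2s-1)/(2s+1)\in(-1,1)$. In both cases $\sigma>-1/L$ and $|b|\le r$ for $r$ close to one.

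Let $\x$ be the fixed point, and let $(p_i,q_i)$ be the pair in \eqref{family} for the input $(W\x)_i$. Then $(I-W)\x=-\eta\q$, so $\q$ has mean zero. It follows that
\[
\mathbf p=\x+(\eta-\sigma)\q=\bar x-\eta(K+sI)\q=\bar x+\y.
\]
Apply \eqref{sector0} to $(p_i,q_i)$ and $(x_*,g_i)$, and average over $i$. Since $\y$ and $\w$ have mean zero, the result is \eqref{Kest}.
\end{proof}

\section{The optimal bias}

For $|\lambda|<1$, consider the network
\[
W_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},
\]
which has $\rho_{W_\lambda}=|\lambda|$. Put $\mu_\lambda=\lambda/(1-\lambda)>-1/2$. For $k>0$, define
\[
E_k(\vartheta)=\frac{k(\vartheta/\alpha-1/L)}{k^2+\vartheta}
=\frac k\alpha-\frac{k(k^2/\alpha+1/L)}{k^2+\vartheta}\qquad(\vartheta>0).
\]
This function is increasing and concave. With $\chi=\chi(a,b)$, direct substitution gives
\begin{equation}\label{ident}
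\frac{(1-b)^{-1}+\mu_\rho}{(1-a)^{-1}+\mu_\rho}=\frac1\chi,
\qquad E_{1/\sqrt\chi}\Big(\frac1\chi\Big)=\beta(a,b).
\end{equation}

\begin{lem}\label{lem-two}
Let $\Phi$ have rate $r$, and let $k>0$. There are $P,Q\in[\frac1{1+r},\frac1{1-r}]$ such that, for all $|\lambda|<1$,
\[
\bias(\Phi,W_\lambda)\ge|E_k(\vartheta_\lambda)|,\qquad
\vartheta_\lambda=\frac{Q+\mu_\lambda}{P+\mu_\lambda}.
\]
For the rule $\Phi^{\sigma,\eta}$, one may take $P=1/(1-a)$ and $Q=1/(1-b)$.
\end{lem}

\begin{proof}
Write $k=\tan\theta$ with $0<\theta<\pi/2$. Take orthonormal vectors $e,\nu$, set $m=\sin\theta\,e+\cos\theta\,\nu$, and let $R$ be the reflection in $m^\perp$. By Lemma \ref{lem-test}, the solution of $u-\Phi_{\phi_\nu}(u)=m$ is
\[
u=P\sin\theta\,e+Q\cos\theta\,\nu.
\]
The numbers $P,Q$ do not depend on $\lambda$. Both exceed $1/2$, so $\vartheta_\lambda>0$. The map $\Phi^{\sigma,\eta}_{\phi_\nu}$ is linear, with eigenvalue $a$ on $\nu^\perp$ and $b$ on $\nu$. This gives the last assertion of the lemma.

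Apply Lemma \ref{lem-real} on $W_\lambda$ with $(h_1,u_1)=(\phi_\nu,u)$ and $(h_2,u_2)=(\phi_\nu\circ R,Ru)$. Here $\mathbf G=(m,-m)$. We obtain $\bar x_\infty=0$, $c_1=-u-\mu_\lambda m$, $c_2=Rc_1$ and $f_2=f_1\circ R$. Define
\[
\gamma=\frac{(P+\mu_\lambda)k^2+Q+\mu_\lambda}{k^2/\alpha+1/L},\qquad
z=c_1+\gamma\Big(\frac{\sin\theta}\alpha e+\frac{\cos\theta}L\nu\Big).
\]
The number $\gamma>0$ is chosen so that $\langle z,m\rangle=0$. By \eqref{subgrad}, $\gamma m\in\partial f_1(z)$. Since $Rz=z$, also $-\gamma m\in\partial f_2(z)$. Thus $x_*=z$ and $D\le\gamma$.

The vector $z$ is a multiple of $\cos\theta\,e-\sin\theta\,\nu$, so $|z|=|\langle z,\nu\rangle|/\sin\theta$. Therefore
\[
\frac{|\bar x_\infty-x_*|}\gamma=\frac1k\Big|\frac{Q+\mu_\lambda}\gamma-\frac1L\Big|=|E_k(\vartheta_\lambda)|.\qedhere
\]
\end{proof}

Lemma \ref{lem-two} and \eqref{ident} show that the bound of Proposition \ref{prop-upper} is attained on $W_\rho$. In particular, the worst-case bias of the DPPA over $\rho_W\le\rho$ is exactly
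\[
\frac{(L-\alpha)\,\eta}{2\sqrt{\alpha L\,(1-\rho+\eta\alpha)(1-\rho+\eta L)}},
\]
read as a limit if $L=\infty$. This gives the second row of Table \ref{tab}.

\begin{proof}[Proof of Theorem \ref{thm-main}]
The parameters \eqref{opt} give $a=r$ and $b=-r$ in \eqref{ab}. The condition $r\le r_c$ means that $\sigma\ge0$, and
\[
\eta-\sigma=\frac12\Big(\frac{1-r}\alpha+\frac{1+r}L\Big)>0.
\]
So Proposition \ref{prop-upper} gives $B(r,\rho)\le\beta(r,-r)$.

Conversely, let $\Phi$ be any rule of rate $r$. Set $\chi=\chi(r,-r)$ and apply Lemma \ref{lem-two} with $k=1/\sqrt\chi$. The bounds on $P,Q$ and \eqref{ident} give $\vartheta_\rho\ge1/\chi$. Since $E_k$ is increasing,
\[
\bias(\Phi,W_\rho)\ge E_k(1/\chi)=\beta(r,-r).\qedhere
\]
\end{proof}

For small stepsizes, a rule can compensate for the effect of one network. We therefore test it on two networks at once.

\begin{proof}[Proof of Theorem \ref{thm-small}]
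The gradient rule with $\eta=(1-r)/\alpha$ has $a=r$ and $b=1-\kappa(1-r)>-r$. By Proposition \ref{prop-upper} and Lemma \ref{lem-two}, its worst-case bias is
\begin{equation}\label{betaG}
\beta_G=\frac{(\kappa-1)\rho(1-r)}{2\alpha\sqrt{\kappa(1-\rho r)(1-\rho b)}}.
\end{equation}
If $\rho=0$, this vanishes and the theorem follows. Assume $\rho>0$.

Let $\Phi$ have rate $r$, and apply Lemma \ref{lem-two} with $k=1/\sqrt{\chi(r,b)}$. Write $E=E_k$ and $\vartheta_\pm=\vartheta_{\pm\rho}$. Let $\vartheta_\pm^*$ be the same ratios formed with $P^*=1/(1-r)$ and $Q^*=P^*/\kappa=1/(1-b)$. They lie in $(0,1)$ and satisfy
\begin{equation}\label{star}
\vartheta_\pm^*-\frac1\kappa=\pm\Big(1-\frac1\kappa\Big)\frac{(1-r)\rho}{1\mp r\rho}.
\end{equation}
Also $E(1/\kappa)=0$, and $E(\vartheta_+^*)=\beta_G$ by \eqref{ident}.

If $\vartheta_+\ge\vartheta_+^*$, then $\bias(\Phi,W_\rho)\ge\beta_G$. Otherwise, the identity
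\[
\vartheta_+-\vartheta_-=(1-\vartheta_+)\frac{\mu_\rho-\mu_{-\rho}}{P+\mu_{-\rho}}
\]
and the bound $P\le P^*$ give $\vartheta_+-\vartheta_-\ge\vartheta_+^*-\vartheta_-^*$. Thus $[\vartheta_-,\vartheta_+]$ is at least as long as $[\vartheta_-^*,\vartheta_+^*]$, and its right endpoint is smaller. Since $E$ is increasing and concave, \eqref{star} yields
\[
E(\vartheta_+)-E(\vartheta_-)\ge E(\vartheta_+^*)-E(\vartheta_-^*)
\ge\frac{\vartheta_+^*-\vartheta_-^*}{\vartheta_+^*-1/\kappa}\,\beta_G=\frac{2\beta_G}{1+r\rho}.
\]
Hence the bias is at least $\beta_G/(1+r\rho)$ on one of $W_\rho$ and $W_{-\rho}$. Together with \eqref{betaG}, this also gives the lower bound for the limit.

For the matching upper bound, use Proposition \ref{prop-K} with $s=\frac12-\frac1{1-\rho^2}$. Then
\[
K+sI=\frac1{1-\rho^2}(W-\rho^2I)(I-W)^{-1}.
\]
For every $\mathbf z$ of mean zero,
\[
\|(W-\rho^2I)\mathbf z\|^2-\rho^2\|(I-W)\mathbf z\|^2=(1-\rho^2)\big(\|W\mathbf z\|^2-\rho^2\|\mathbf z\|^2\big)\le0.
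\]
Therefore $\|\y\|\le\epsilon\|\q\|$, where $\epsilon=\eta\rho/(1-\rho^2)$. From \eqref{Kest} and the Cauchy--Schwarz inequality,
\[
|\bar x_\infty-x_*|^2\le\Big(\frac{\|\w\|}\alpha-\|\y\|\Big)\Big(\|\y\|-\frac{\|\w\|}L\Big)\le\frac{(\kappa-1)^2}{4\kappa}\|\y\|^2.
\]
The middle product is nonnegative, which forces $\|\w\|\le L\|\y\|$. Thus $\|\y\|\le\epsilon(D+L\|\y\|)$. For $r$ close to one we conclude that
\[
B(r,\rho)\le\frac{\kappa-1}{2\sqrt\kappa}\cdot\frac\epsilon{1-\epsilon L}.
\]
Since $\eta\sim(1-r)/\alpha$, the limit follows.
\end{proof}

\section{The optimal bias on a given network}

Throughout this section, $L=\infty$. For $v=(I-W)z$ with $z$ of mean zero,
\begin{equation}\label{accr}
\langle v,Kv\rangle=\tfrac12\big(\|z\|^2-\|Wz\|^2\big)\ge0.
\end{equation}
The inequality is strict for $v\ne0$, so $\Gamma_W>0$. We first show that the norm of $K$ is detected by two vectors with matching signs.

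\begin{lem}\label{lem-sign}
There are $v,w\in\R^n$ of mean zero with $\|v\|=\|w\|=1$ such that
\[
v_iw_i\ge0\quad\text{for all }i,\qquad\langle w,Kv\rangle\ge\Gamma_W/30.
\]
If $W$ is symmetric, then $30$ can be replaced by $1$.
\end{lem}

\begin{proof}
If $W$ is symmetric, take $v=w$ to be a top eigenvector of $K$.

In general, choose unit vectors $v',v''$ of mean zero with $Kv''=\Gamma_Wv'$. Put $m_i=|v_i'|+|v_i''|$, so that $\|m\|\le2$. Label the agents so that $m_1\ge m_2\ge\cdots$. Then $M=m_1-m_2+m_3-\cdots$ lies in $[0,m_1]$. Define $z_2=-m_2-M$ and $z_i=(-1)^{i+1}m_i$ for $i\ne2$. This vector has mean zero, $|z_i|\ge m_i$, and
\[
\|z\|\le\|m\|+m_1/\sqrt n\le4.
\]

For one choice of sign, $v=z\pm v''$ satisfies $|\langle v',Kv\rangle|\ge\Gamma_W$. By \eqref{accr}, one of $w=v\pm v'$ then satisfies $\langle w,Kv\rangle\ge\Gamma_W$. Since $|v_i|\ge|v_i'|$, we have $v_iw_i\ge0$. Finally, $\|v\|\le5$ and $\|w\|\le6$, and we normalize.
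\end{proof}

\begin{prop}\label{prop-lower}
Let $v,w$ be as in Lemma \ref{lem-sign}. Set $\gamma=\langle w,Kv\rangle$ and $\epsilon=\sqrt{\gamma(1-r)}$. Every rule of rate $r$ satisfies
\[
\bias(\Phi,W)\ge\frac\epsilon{\alpha(2+\epsilon^2)\sqrt{1+4n\epsilon^2}}.
\]
\end{prop}

\begin{proof}
All points below lie in the first coordinate plane of $\R^d$. We give the agents nearly parallel hyperplane constraints, and choose their slopes so that they meet far from the fixed point.

Let $k\in\R^n$ have mean zero and $\|k\|\le\epsilon$. Put
\[
\nu_i=\frac{(-k_i,1)}{\sqrt{1+k_i^2}},\qquad h_i=\phi_{\nu_i},\qquad G_i=(0,v_i).
\]
By Lemma \ref{lem-test}, the solution of $u_i-\Phi_{h_i}(u_i)=G_i$ is
\[
u_i=\frac{v_i}{1+k_i^2}\big[P_ik_i\,(1,k_i)+Q_i\,(-k_i,1)\big],
\qquad P_i,Q_i\in\Big[\frac12,\frac1{1-r}\Big].
\]
The point $u_i$ depends continuously on $k_i$. Indeed, if $S$ is the plane rotation taking $(0,1)$ to $\nu_i$, then $u_i=S(I-\Phi_{\phi_{(0,1)}})^{-1}(S^{-1}G_i)$.

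Lemma \ref{lem-real} gives costs $f_i=h_i(\cdot-c_i)$ with $\bar x_\infty=0$ and
\[
c_i=\big(0,\tfrac12v_i-(Kv)_i\big)-u_i.
\]
The domain of $f_i$ is the hyperplane $\{z:\langle z,(-k_i,1)\rangle=-\ell_i\}$, where
\[
\ell_i=-\langle c_i,(-k_i,1)\rangle=(Kv)_i+\big(Q_i-\tfrac12\big)v_i.
\]
Since $v_iw_i\ge0$ and $w$ has mean zero,
\[
\|\ell-\bar\ell\|\ge\langle w,\ell\rangle\ge\gamma.
\]
Hence $k\mapsto\epsilon(\ell-\bar\ell)/\|\ell-\bar\ell\|$ is a continuous map of the ball of admissible $k$ into itself. By Brouwer's theorem it has a fixed point, which we use from now on. Then $\|k\|=\epsilon$ and
\[
\ell_i-\bar\ell=Xk_i,\qquad X:=\|\ell-\bar\ell\|/\epsilon\ge\gamma/\epsilon.
\]
Thus $z=(X,-\bar\ell)$ lies in the domain of every $f_i$.

A vector $g_i=(g_i',g_i'')$ belongs to $\partial f_i(z)=\alpha(z-c_i)+\R\nu_i$ if and only if
\[
g_i'+k_ig_i''=F_i:=\alpha\langle z-c_i,(1,k_i)\rangle.
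\]
The vector $z-c_i$ is a multiple of $(1,k_i)$, with first coordinate $X+(P_i-Q_i)v_ik_i/(1+k_i^2)$. Therefore
\[
F_i=\alpha\big[X(1+k_i^2)+(P_i-Q_i)v_ik_i\big].
\]
We have $|P_i-Q_i|\le1/(1-r)=\gamma/\epsilon^2\le X/\epsilon$. The Cauchy--Schwarz inequality then gives
\[
\frac1n\sum_i|F_i|\le F_0:=\alpha X(2+\epsilon^2).
\]

Choose $g_i''=\bar Fk_i/\epsilon^2$ and $g_i'=F_i-\bar Fk_i^2/\epsilon^2$. Both tuples have mean zero, so $x_*=z$. Moreover $\|g''\|\le F_0/\epsilon$. The mean of $|g_i'|$ is at most $2F_0$, so $\|g'\|\le2\sqrt nF_0$. Consequently
\[
D\le\frac{F_0}\epsilon\sqrt{1+4n\epsilon^2}.
\]
Since $|\bar x_\infty-x_*|=|z|\ge X$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-each}]
Proposition \ref{prop-lower} gives
\[
\liminf_{r\to1}\frac{\alpha B_W(r)}{\sqrt{1-r}}\ge\frac{\sqrt\gamma}2.
\]
Both lower bounds follow from Lemma \ref{lem-sign}, because $2\sqrt{30}<11$.

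For the upper bounds, apply Proposition \ref{prop-K} with $s>0$. Since $L=\infty$, it gives
\begin{equation}\label{last}
|\bar x_\infty-x_*|^2\le\frac\eta\alpha\langle\g-\q,(K+sI)\q\rangle,\qquad\eta\sim\frac{1-r}\alpha.
\end{equation}
By \eqref{accr}, the inner product is at most
\[
(\Gamma_W+s)D\|\q\|-s\|\q\|^2\le\frac{(\Gamma_W+s)^2}{4s}D^2.
\]
The choice $s=\Gamma_W$ proves the general bound. If $W$ is symmetric, then $K+sI$ is positive definite. Completing the square bounds the inner product in \eqref{last} by $\frac14(\Gamma_W+s)D^2$. Let $r\to1$ and then $s\to0$.
\end{proof}

\section{Time-dependent methods}

We use the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{cs}
(\gamma Y+Z)^2\le Y^2+\frac{Z^2}{1-\gamma^2}\qquad(0\le\gamma<1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-time}]
We begin with the upper bound in (2). Let $e_t=\|\x(t)-x_*\|$. Strong convexity gives $e_0\le D/\alpha$. The map $\prox_{\eta_tf_i}$ is Lipschitz with constant $1/(1+\eta_t\alpha)$, and it sends $x_*+\eta_tg_i$ to $x_*$. By \eqref{cs},
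\[
\begin{split}
(1+\eta_t\alpha)^2e_{t+1}^2&\le|\bar x(t)-x_*|^2+\big(\rho\|\x(t)-\bar x(t)\|+\eta_tD\big)^2\\
&\le e_t^2+\eta_t^2D^2/\delta.
\end{split}
\]
Multiplication by $(1+\delta t)^2$ turns this into
\[
(1+\delta(t+1))^2e_{t+1}^2\le(1+\delta t)^2e_t^2+\delta D^2/\alpha^2.
\]
Summing over $t<T$ gives $(1+\delta T)^2e_T^2\le(1+\delta T)D^2/\alpha^2$, as claimed.

For the lower bounds, take $0<\theta\le\pi/4$, and let $e,\nu,m,R$ be as in the proof of Lemma \ref{lem-two}. On the network $W_\rho$, use
\[
c_1=-\frac{\sin\theta}\alpha e-\frac{\cos\theta}L\nu,\qquad f_1=\phi_\nu(\cdot-c_1),\qquad f_2=f_1\circ R.
\]
By \eqref{subgrad}, $m\in\partial f_1(0)$ and $-m\in\partial f_2(0)$. Thus $x_*=0$ and $D\le1$. Also $D>0$, since $c_1\ne0$. The tuple $\mathbf c=(c_1,Rc_1)$ satisfies
\[
|\bar c|=\Big(\frac1\alpha-\frac1L\Big)\sin\theta\cos\theta,\qquad
H:=\|\mathbf c-\bar c\|=\frac{\sin^2\theta}\alpha+\frac{\cos^2\theta}L.
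\]
Set $X_t=|\bar x(t)-\bar c|$. Then
\begin{equation}\label{gap}
|\bar x(t)-x_*|\ge|\bar c|-X_t
=\frac{\tan\theta}{2\alpha}-\frac{\cot\theta}{2L}+\big(H\cot2\theta-X_t\big).
\end{equation}

Write $V_t=\|\x(t)-\mathbf c\|^2=X_t^2+Y_t^2$ with $Y_t\ge0$. We have
\[
W_\rho\x(t)-\mathbf c=W_\rho(\x(t)-\mathbf c)-(1-\rho)(\mathbf c-\bar c).
\]
Hence \eqref{fejer} and \eqref{cs} imply
\begin{equation}\label{energy}
\begin{split}
V_{t+1}&\le r^2X_t^2+r^2\big(\rho Y_t+(1-\rho)H\big)^2\\
&\le V_t-(1-r^2)X_t^2+\frac{r^2(1-\rho)^2}{1-r^2\rho^2}H^2.
\end{split}
\end{equation}

For (1), put $\chi=\chi(r,-r)>1$ and choose $\tan\theta=1/\sqrt\chi$. Since $V_t\ge0$, summing \eqref{energy} shows that
\[
\liminf_{t\to\infty}X_t\le\frac{r(1-\rho)H}{\sqrt{(1-r^2)(1-r^2\rho^2)}}=\frac{\chi-1}{2\sqrt\chi}H=H\cot2\theta.
\]
Now \eqref{gap} gives $\limsup_t|\bar x(t)-x_*|\ge\beta(r,-r)\ge\beta(r,-r)D$.

For (2), we have $r=1$, $L=\infty$ and $V_0=0$. Choose $\cot2\theta=\sqrt{\delta T}$. Since $(1-\rho)/(1+\rho)\le\delta$, inequality \eqref{energy} gives $X_T^2\le V_T\le\delta TH^2$. By \eqref{gap},
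\[
|\bar x(T)-x_*|\ge\frac{\tan\theta}{2\alpha}
=\frac1{2\alpha\big(\sqrt{1+\delta T}+\sqrt{\delta T}\big)}
\ge\frac D{4\alpha\sqrt{1+\delta T}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{CK} Z. Charles and J. Kone\v cn\'y, Convergence and accuracy trade-offs in federated learning and meta-learning, Proceedings of AISTATS, 2021.

\bibitem{Ch} S. Chatterjee, Spectral gap of nonreversible Markov chains, arXiv:2310.10876.

\bibitem{CS} J. Chen and A. H. Sayed, Distributed Pareto optimization via diffusion strategies, IEEE J. Sel. Topics Signal Process. 7 (2013).

\bibitem{Choi} W. Choi, On the convergence of the distributed proximal point algorithm, arXiv:2305.17383.

\bibitem{D1} G. Dahlquist, A special stability problem for linear multistep methods, BIT 3 (1963).

\bibitem{D2} G. Dahlquist, G-stability is equivalent to A-stability, BIT 18 (1978).

\bibitem{GB} P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

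\bibitem{HR} J. M. Hendrickx and M. G. Rabbat, Stability of decentralized gradient descent in open multi-agent systems, Proceedings of the IEEE Conference on Decision and Control, 2020.

\bibitem{LSY} Z. Li, W. Shi and M. Yan, A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates, arXiv:1704.07807.

\bibitem{MFGP} K. Margellos, A. Falsone, S. Garatti and M. Prandini, Distributed constrained optimization and consensus in uncertain networks via proximal minimization, arXiv:1603.02239.

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009).

\bibitem{N} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

\bibitem{PW} R. Pathak and M. J. Wainwright, FedSplit: an algorithmic framework for fast federated optimization, Advances in Neural Information Processing Systems 33, 2020.

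\bibitem{SLWY} W. Shi, Q. Ling, G. Wu and W. Yin, EXTRA: an exact first-order algorithm for decentralized consensus optimization, SIAM J. Optim. 25 (2015).

\bibitem{SVL} A. Sundararajan, B. Van Scoy and L. Lessard, A canonical form for first-order distributed optimization algorithms, arXiv:1809.08709.

\bibitem{VMD} L. Versini, P. Mangold and A. Dieuleveut, Tight analysis of decentralized SGD: a Markov chain perspective, arXiv:2601.07021.

\bibitem{Wang} M. Wang, Faster to the wrong answer: the price of local updates in federated optimization, arXiv:2611.24057.

\bibitem{YLY} K. Yuan, Q. Ling and W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016).

\end{thebibliography}
\end{document}
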